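\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper, total={16cm, 22cm}]{geometry}

\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\liml}{\hat\beta_{\mathrm{LIML}}}
\newcommand{\limlk}{\hat\beta_{\mathrm{LIMLK}}}
\newcommand{\mumin}{\mu_{\mathrm{min}}}
\newcommand{\OVe}{\Omega_{V\cdot\varepsilon}}
\newcommand{\proofat}[1]{\noindent The proof is on page~\pageref{#1}.}
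\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vecop}{vec}

\title{The exact stochastic optimality of LIML under angular loss in Gaussian instrumental variables regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study Gaussian homoscedastic instrumental variables regression with any number of endogenous variables, and measure error by the angle between the estimated and the true structural equation.
If the reduced-form covariance is known, we prove that limited information maximum likelihood (LIML) maximises the worst-case probability of an error of at most $r$.
This holds among all estimators, for all $r$ at once, and for every fixed set of positive eigenvalues of the concentration matrix.
LIML is therefore exactly minimax for every increasing loss of the angle, however weakly or unequally the variables are identified.
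If the covariance is estimated, LIML attains the same bound under weak instrument asymptotics.
It is then also optimal in finite samples, for the in-sample angle, among estimators that do not depend on the normalisation of the equation.
\end{abstract}

\section{Introduction}

Instrumental variables regression estimates causal effects when the regressors are confounded.
A practitioner has to choose between two-stage least squares, limited information maximum likelihood \citep[LIML,][]{anderson1949}, and many other estimators.
With a few strong instruments and homoscedastic errors, the standard choices agree to first order.
With weak instruments, they have different, non-Gaussian limits \citep{staiger1997}, and classical efficiency theory does not rank them.

Most optimality results for LIML are asymptotic and let the concentration parameter diverge \citep{chioda2009,anderson2010,kolesar2018}.
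The closest exact results treat the structural equation as a direction, as does \citet{hillier1990}.
\citet{anderson1985} show that the first principal component is the best invariant estimator, under squared-sine loss, of the direction of a Gaussian mean matrix of rank one.
For a single endogenous variable and known reduced-form covariance, \citet{chamberlain2007} shows that LIML is Bayes for uniform priors at every instrument strength, and hence minimax.

With $m$ endogenous variables, the mean matrix has rank $m$, and instrument strength is described by the $m$ eigenvalues of the concentration matrix.
\citet{londschien2025} shows that all of them matter for testing.
The conditional distribution of the likelihood-ratio statistic of \citet{moreira2003} depends on each sample eigenvalue, and the bound of \citet{kleibergen2007}, which uses only the smallest, loses power when they differ.
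The statistic compares each candidate parameter to LIML.
This raises the question of whether LIML is the right reference point, or whether an estimator tailored to the unequal eigenvalues would be more accurate.

We show that, for the angular error, no such estimator exists.
In the Gaussian model with known reduced-form covariance, LIML has the largest worst-case probability of falling within angle $r$ of the truth.
This holds for every $r$, even against estimators that are told $r$ and all eigenvalues of the concentration matrix.
The result thus orders entire error distributions, and covers every quantile and every increasing loss at once.
We also prove a finite-sample version for unknown covariance, among estimators that do not depend on the normalisation of the equation.

The proof writes the posterior of the structural direction as a mixture of simple distributions on the sphere, all centred at LIML.
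For each of them, we prove a spherical inequality in the spirit of \citet{anderson1955}.
The optimal error distribution can be computed from the polynomial that \citet{londschien2025} uses for the conditional likelihood-ratio test.

\section{Main result}

We work with the Gaussian instrumental variables model, which is also the limit experiment of weak instrument asymptotics.

\begin{model}\label{model}
Let $y = X\beta_0 + \varepsilon \in \BR^n$ and $X = Z\Pi + V_X \in \BR^{n\times m}$.
The instruments $Z \in \BR^{n\times k}$ are fixed and of rank $k \geq m$, and $\Pi \in \BR^{k\times m}$ has rank $m$.
The rows of $(\varepsilon \ \ V_X)$ are independent and $\CN(0,\Omega)$, where
$$
\Omega = \begin{pmatrix} \sigma_\varepsilon^2 & \Omega_{\varepsilon,V} \\ \Omega_{V,\varepsilon} & \Omega_V \end{pmatrix}
$$
is positive definite.
\end{model}

\noindent Write $\Sigma$ for the covariance of the reduced-form errors $(\varepsilon_i + V_{X,i}^T\beta_0,\ V_{X,i}^T)$, and let $\OVe := \Omega_V - \Omega_{V,\varepsilon}\Omega_{\varepsilon,V}/\sigma_\varepsilon^2$.
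The \emph{concentration matrix} is $\OVe^{-1}\Pi^T Z^T Z\Pi$.
We denote its eigenvalues by $\theta = (\theta_1,\ldots,\theta_m)$, with $0<\theta_1\leq\ldots\leq\theta_m$.

To $b \in \BR^m$ we associate the unit vector $v(b) \in \BR^{m+1}$ proportional to $\Sigma^{1/2}(1,-b^T)^T$.
The \emph{angular error} of $b$ is $d(b) := \arccos |v(b)^T v(\beta_0)| \in [0,\pi/2]$.
Equivalently,
$$
\sin^2 d(b) = \frac{(b-\beta_0)^T\,\OVe\,(b-\beta_0)}{\Var\big(\varepsilon_i - V_{X,i}^T(b-\beta_0)\big)}.
$$
Near $\beta_0$, this is a standardised squared error.
It is unaffected by the units of the variables and by which of them is called the outcome.

Let $P_Z$ be the projection onto the column space of $Z$, and let $M_Z := \Id_n - P_Z$.
The LIML estimator and its version for known $\Sigma$ are
$$
\liml := \arg\min_b \frac{\|P_Z(y-Xb)\|^2}{\|M_Z(y-Xb)\|^2}
\quad\text{and}\quad
\limlk := \arg\min_b \frac{\|P_Z(y-Xb)\|^2}{(1,-b^T)\,\Sigma\,(1,-b^T)^T}.
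$$

Fix $Z$ and $\Sigma$, and let $\CP(\theta)$ be the set of all $(\beta_0,\Pi)$ whose concentration matrix has eigenvalues $\theta$.
Define
\begin{equation}\label{eq:canonical}
R := (Z^TZ)^{-1/2}Z^T (y \ \ X)\,\Sigma^{-1/2}, \qquad
M := \BE R = (Z^TZ)^{1/2}\,\Pi\,(\beta_0 \ \ \Id_m)\,\Sigma^{-1/2}.
\end{equation}
The entries of $R - M \in \BR^{k\times(m+1)}$ are independent standard Gaussians.
The kernel of $M$ is spanned by $v(\beta_0)$.
The nonzero eigenvalues of $M^TM$ are $\theta$, because $(\beta_0 \ \ \Id_m)\Sigma^{-1}(\beta_0 \ \ \Id_m)^T = \OVe^{-1}$.
As in \citet{chamberlain2007}, we use the invariant prior $\pi_\theta$, under which the left and right singular vectors of $M$ are independent and uniformly distributed.
Almost every such $M$ comes from exactly one $(\beta_0,\Pi)$, so $\pi_\theta$ is a probability distribution on $\CP(\theta)$.

An \emph{estimator} is any measurable, possibly randomised, function of $(y,X)$ with values in $\BR^m$.
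It may depend on $Z$, $\Sigma$, $\theta$, and the radius $r$ below.

\begin{theorem}\label{thm:main}
Assume model~\ref{model} with $\Sigma$ known.
The probability $F_{k,\theta}(r) := \BP[d(\limlk)\leq r]$ depends only on $k$, $\theta$, and $r$.
For every estimator $\hat\beta$ and every $r\in(0,\pi/2)$,
$$
\inf_{(\beta_0,\Pi)\in\CP(\theta)} \BP[d(\hat\beta)\leq r]
\ \leq\ \int \BP[d(\hat\beta)\leq r]\, \mathrm{d}\pi_\theta
\ \leq\ F_{k,\theta}(r).
$$
The second inequality is strict unless $\hat\beta = \limlk$ almost surely.
\end{theorem}
\proofat{proof:main}
If the distribution of $d(\hat\beta)$ is constant on $\CP(\theta)$, as it is for estimators that are equivariant under rotations of the rows and columns of $R$, then $d(\limlk)$ is stochastically smaller than $d(\hat\beta)$ at every parameter value.
For general estimators, we obtain minimaxity under all increasing losses.
For $m=1$, this recovers the minimaxity shown by \citet{chamberlain2007}.

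\begin{corollary}\label{cor:loss}
Assume model~\ref{model} with $\Sigma$ known, and let $\ell\geq0$ be nondecreasing on $[0,\pi/2]$.
Under the loss $\ell(d(\hat\beta))$, the estimator $\limlk$ is minimax on every $\CP(\theta)$ and on every union of such sets.
If $\ell$ is bounded and not constant on $(0,\pi/2)$, then $\limlk$ is admissible and, up to null sets, the only minimax estimator on $\CP(\theta)$.
\end{corollary}
\proofat{proof:loss}

The bound of theorem~\ref{thm:main} applies all the more to estimators that do not know $\Sigma$.
The usual LIML estimator attains it in the limit, also without Gaussian errors, under the conditions used by \citet{londschien2025}.

\begin{assumption}\label{ass}
The two equations of model~\ref{model} hold, with $k$ and $m$ fixed and $\sqrt n\,\Pi = \Pi_0$ fixed and of rank $m$.
For positive definite $\Omega$ and $Q$, as $n\to\infty$,
\begin{align*}
&\mathrm{(a)}\ \ \tfrac1n(\varepsilon\ \ V_X)^T(\varepsilon\ \ V_X)\to\Omega \text{ in probability},\\
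&\mathrm{(b)}\ \ \vecop\big((Z^TZ)^{-1/2}Z^T(\varepsilon\ \ V_X)\big)\to\CN(0,\Omega\otimes\Id_k) \text{ in distribution},\\
&\mathrm{(c)}\ \ \tfrac1n Z^TZ\to Q \text{ in probability}.
\end{align*}
\end{assumption}

\begin{corollary}\label{cor:asymptotic}
Under assumption~\ref{ass}, let $\theta$ be the eigenvalues of $\OVe^{-1}\Pi_0^TQ\Pi_0$.
Then $\BP[d(\liml)\leq r]\to F_{k,\theta}(r)$ for every $r\in(0,\pi/2)$.
\end{corollary}
\proofat{proof:asymptotic}

There is also an exact statement for unknown covariance.
It uses the \emph{in-sample angle}
$$
d_n(b) := \arccos\frac{|\varepsilon^T(y-Xb)|}{\|\varepsilon\|\,\|y-Xb\|}
$$
between the residuals and the true structural errors.
Under assumption~\ref{ass}, $d_n(b)\to d(b)$ in probability for each $b$.

We call an estimator \emph{normalisation invariant} if the line spanned by $y-X\hat\beta$ depends on $(y\ \ X)$ only through its column space.
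This holds for the unique minimiser of any criterion that depends on $b$ only through the residuals up to scale.
Examples are LIML, LIML with any subset of the instruments, the continuously updated estimator \citep{hansen1996}, and jackknife LIML \citep{hausman2012}.
Overidentified two-stage least squares is not normalisation invariant.

\begin{theorem}\label{thm:unknown}
Assume model~\ref{model} with $n\geq k+m+1$.
The probability $\BP[d_n(\liml)\leq r]$ depends only on $n$, $k$, $\theta$, and $r$.
Fix $\beta_0$, $\Omega$, and $\Pi$.
For $U$ in the orthogonal group $O(k)$, let $\BP_U$ be the distribution with first stage $(Z^TZ)^{-1/2}U(Z^TZ)^{1/2}\Pi$, which has the same $\theta$.
For every normalisation invariant estimator $\hat\beta$ and every $r\in(0,\pi/2)$,
$$
\inf_{U\in O(k)}\BP_U[d_n(\hat\beta)\leq r]
\ \leq\ \int_{O(k)}\BP_U[d_n(\hat\beta)\leq r]\,\mathrm{d}U
\ \leq\ \BP[d_n(\liml)\leq r],
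$$
where $\mathrm{d}U$ is the uniform distribution.
The second inequality is strict unless $\hat\beta=\liml$ almost surely.
\end{theorem}
\proofat{proof:unknown}

These results concern the full vector $\beta_0$ and the angles $d$ and $d_n$.
They do not cover losses for a single coefficient or heteroscedastic errors.
For unknown covariance, we do not claim finite-sample minimaxity among all estimators.

The inequality behind both theorems also applies to principal component analysis.
\citet[section 1.3]{wahl2022} asks whether the sample eigenprojection is minimax among projections of the same rank when the population spectrum is fixed and arbitrary.
The following answers this for the leading eigenvector in finite dimension, for every increasing loss of the angle.

\begin{corollary}\label{cor:pca}
Let $x_1,\ldots,x_n$ be independent $\CN(0,\Lambda)$, where $\Lambda$ ranges over all positive definite matrices with a given spectrum whose largest eigenvalue is simple.
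Let $v$ be the leading unit eigenvector of $\Lambda$.
For every $t\in(0,1)$, the leading unit eigenvector of $\sum_i x_ix_i^T$ maximises $\inf_\Lambda\BP[|\hat v^Tv|\geq t]$ among all estimators $\hat v$ with values in the unit sphere.
\end{corollary}
\proofat{proof:pca}

\section{Computation}

To evaluate the bound $F_{k,\theta}$, we use the arrowhead form of $R^TR$ that \citet{londschien2025} derives for the likelihood-ratio statistic.
See \citet{hillier2009} for earlier work on the conditional distribution of that statistic.

Let $T\in\BR^{k\times m}$ have independent Gaussian entries with unit variance and $(\BE T)^T(\BE T)=\diag(\theta)$.
Let $\lambda_1\leq\ldots\leq\lambda_m$ be the eigenvalues of $T^TT$.
Let $q_0\sim\chi^2(k-m)$ and $q_1,\ldots,q_m\sim\chi^2(1)$ be independent of each other and of $T$, with $q_0=0$ if $k=m$.
The function
\begin{equation}\label{eq:secular}
g(\mu):=\mu-q_0+\mu\sum_{i=1}^m\frac{q_i}{\lambda_i-\mu}
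\end{equation}
is increasing on $[0,\lambda_1)$ and has exactly one root $\mumin$ there.
This is the smallest root of the polynomial in theorem~1 of \citet{londschien2025}.

\begin{proposition}\label{prop:formula}
Under model~\ref{model},
$$
\tan^2 d(\limlk)\ \overset{d}{=}\ \sum_{i=1}^m\frac{\lambda_iq_i}{(\lambda_i-\mumin)^2}\ =\ g'(\mumin)-1.
$$
\end{proposition}
\proofat{proof:formula}
Thus $F_{k,\theta}(r)=\BP[g'(\mumin)\leq1/\cos^2r]$.
The root of $g$ gives the critical values of the conditional likelihood-ratio test, and the slope at that root gives the best attainable estimation error.
Newton's method for $\mumin$ evaluates both.
For example, the exact minimax risk on $\CP(\theta)$ under the loss $\sin^2d$ is $1-\BE[1/g'(\mumin)]$.

\section{Analysis of the bound}

\subsection*{Instrument strength and irrelevant instruments}

Optimality lets us compare the distribution of LIML across designs without computing it.

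\begin{corollary}\label{cor:monotone}
For all $k\geq m$, $c\geq1$, and $r\in(0,\pi/2)$, we have $F_{k+1,\theta}(r)\leq F_{k,\theta}(r)\leq F_{k,c\theta}(r)$.
\end{corollary}
\proofat{proof:monotone}
That is, with known $\Sigma$, each irrelevant instrument makes the angular error of LIML stochastically larger.
Scaling up the concentration matrix makes it stochastically smaller.

\subsection*{Differently identified endogenous variables}

As theorem~\ref{thm:main} holds for every $k$ and $\theta$, it gives an efficiency bound along any sequence of designs.
In the following, $k$ may be fixed or diverge, and the eigenvalues may grow at different rates.

\begin{corollary}\label{cor:many}
Consider a sequence of instances of model~\ref{model} with $m$ fixed and $\theta_1/\sqrt k\to\infty$.
Then
$$
\tan^2d(\limlk)\ \overset{d}{=}\ (1+o_\BP(1))\sum_{i=1}^m\frac{\theta_i+k}{\theta_i^2}\,q_i.
$$
\end{corollary}
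\proofat{proof:many}
Each eigenvalue contributes the classical variance $1/\theta_i$ and a many-instrument term $k/\theta_i^2$.
By theorem~\ref{thm:main}, no estimator has a stochastically smaller angular error throughout $\CP(\theta)$.

\appendix
\section{Proofs}

Integrals over the unit sphere $\BS^m\subset\BR^{m+1}$ and over orthogonal groups are with respect to the uniform distribution.
We index the coordinates of $\BR^{m+1}$ by $0,\ldots,m$.

\begin{lemma}\label{lem:circle}
Let $\psi$ be a random angle modulo $\pi$ whose density is a bounded nondecreasing function of $\cos^2\psi$, and let $t>0$.
Then $\BP[\rho\,|\cos(\psi-\omega)|\geq t]$ is a function of $\rho\geq0$ and $\cos^2\omega$ that is nondecreasing in both.
\end{lemma}
\begin{proof}
Let $f$ be the $\pi$-periodic density.
The event is empty if $\rho<t$.
Otherwise, it is the arc $[\omega-s,\omega+s]$ with $s=\arccos(t/\rho)\in[0,\pi/2)$, which grows with $\rho$.
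By symmetry, we may take $\omega\in[0,\pi/2]$.
The probability of the arc is absolutely continuous in $\omega$, with derivative $f(\omega+s)-f(\omega-s)$ almost everywhere.
This is at most zero, because $\cos^2(\omega+s)-\cos^2(\omega-s)=-\sin(2\omega)\sin(2s)\leq0$.
\end{proof}

\begin{lemma}\label{lem:sphere}
Let $n_0,\ldots,n_{m-1}\geq0$, and let $v\in\BS^m$ have density proportional to
\begin{equation}\label{eq:nested}
f(v)=\prod_{j=0}^{m-1}\big(v_0^2+\ldots+v_j^2\big)^{n_j}.
\end{equation}
Then $\BP[|a^Tv|\geq t]\leq\BP[|v_0|\geq t]$ for all $a\in\BS^m$ and $t>0$.
\end{lemma}
\begin{proof}
We use induction on $m$. The case $m=0$ is trivial.
For $m\geq1$, write $v=(w\cos\varphi,\ \sin\varphi)$ with $w\in\BS^{m-1}$ and $\varphi\in(-\pi/2,\pi/2)$.
The uniform distribution is proportional to $\cos^{m-1}\varphi\,\mathrm{d}\varphi\,\mathrm{d}w$.
With $N:=\sum_jn_j$, we have
$$
f(v)=\cos^{2N}\varphi\ \prod_{j=0}^{m-2}\big(w_0^2+\ldots+w_j^2\big)^{n_j}.
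$$
Hence $w$ and $\varphi$ are independent, $w$ has a density of the form \eqref{eq:nested} on $\BS^{m-1}$, and $\varphi$ has density proportional to $\cos^{m-1+2N}\varphi$.

Write $a=(\alpha\tilde a,\ a_m)$ with $\tilde a\in\BS^{m-1}$ and $\alpha^2+a_m^2=1$, and define
$$
\eta(c):=\BP\big[\,|\alpha c\cos\varphi+a_m\sin\varphi|\geq t\,\big].
$$
The expression inside the absolute value equals $\rho\cos(\varphi-\omega)$, where $\rho^2=\alpha^2c^2+a_m^2$ and $\cos^2\omega=\alpha^2c^2/\rho^2$.
Both are nondecreasing in $|c|$.
By lemma~\ref{lem:circle}, $\eta$ is a nondecreasing function of $|c|$.
By the induction hypothesis, $|\tilde a^Tw|$ is stochastically smaller than $|w_0|$.
Thus
$$
\BP[|a^Tv|\geq t]=\BE\,\eta(\tilde a^Tw)\leq\BE\,\eta(w_0)=\BP[|\alpha v_0+a_mv_m|\geq t].
$$

Now condition on $v_1,\ldots,v_{m-1}$ and write $(v_0,v_m)=\rho(\cos\psi,\sin\psi)$, so that $\rho$ is fixed.
Under the uniform distribution, $\psi$ is conditionally uniform.
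The function $f$ does not involve $v_m$ and is nondecreasing in $v_0^2=\rho^2\cos^2\psi$.
So $\psi$ satisfies the assumption of lemma~\ref{lem:circle}.
As $\alpha v_0+a_mv_m=\rho\cos(\psi-\omega)$ with $\cos\omega=\alpha$, that lemma gives $\BP[|\alpha v_0+a_mv_m|\geq t]\leq\BP[|v_0|\geq t]$.
\end{proof}

Next, we relate the densities \eqref{eq:nested} to the likelihood.
Let $\kappa=(\kappa_1\geq\ldots\geq\kappa_m\geq0)$ be a partition of the integer $|\kappa|$, and set $\kappa_{m+1}:=0$.
The zonal polynomial $C_\kappa(B)$ is a symmetric homogeneous polynomial of degree $|\kappa|$ in the eigenvalues of the $m\times m$ matrix $B$.
These polynomials are linearly independent, and $C_\kappa(\Id_m)>0$.
We use four standard facts, in which $A$ and $B$ are positive semidefinite.
\begin{itemize}
\item[(Z1)] With $\Delta_j$ the $j$-th leading principal minor \citep[chapter XI]{faraut1994},
$$
C_\kappa(B)=C_\kappa(\Id_m)\int_{O(m)}\prod_{j=1}^m\Delta_j(O^TBO)^{\kappa_j-\kappa_{j+1}}\,\mathrm{d}O.
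$$
In particular, $C_\kappa(B)\geq0$, with strict inequality if $B$ is positive definite.
\item[(Z2)] We have $\sum_{|\kappa|=j}C_\kappa(B)=(\tr B)^j$ and $\int C_\kappa(AOBO^T)\,\mathrm{d}O=C_\kappa(A)C_\kappa(B)/C_\kappa(\Id_m)$ \citep[section 7.2]{muirhead1982}. Therefore,
\begin{equation}\label{eq:0F0}
\int_{O(m)}e^{\tr(AOBO^T)}\,\mathrm{d}O=\sum_\kappa\frac{C_\kappa(A)\,C_\kappa(B)}{|\kappa|!\,C_\kappa(\Id_m)}.
\end{equation}
\item[(Z3)] If $U$ is uniform on the $k\times m$ matrices with orthonormal columns and $G\in\BR^{k\times m}$, then \citep[theorem 7.4.1]{muirhead1982}
$$
\BE\,e^{\tr(U^TG)}=\sum_\kappa\frac{C_\kappa(G^TG/4)}{(k/2)_\kappa\,|\kappa|!},
\qquad (k/2)_\kappa:=\prod_{i=1}^m\prod_{j=0}^{\kappa_i-1}\Big(\frac{k-i+1}{2}+j\Big)>0.
$$
\item[(Z4)] The product $\tr(B)\,C_\nu(B)$ is a linear combination with nonnegative coefficients of the $C_\kappa(B)$ with $|\kappa|=|\nu|+1$. This is the Pieri rule \citep[theorem 6.1]{stanley1989}.
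\end{itemize}

\begin{lemma}\label{lem:shift}
There are constants $b_{\kappa\nu}\geq0$ such that, for all $\mu\geq0$ and all positive semidefinite $B$,
$$
C_\kappa(B+\mu\Id_m)=C_\kappa(B)+\sum_{|\nu|<|\kappa|}b_{\kappa\nu}\,\mu^{|\kappa|-|\nu|}\,C_\nu(B).
$$
\end{lemma}
\begin{proof}
This is the known nonnegativity of the generalised binomial coefficients, and we recall the argument.
Replacing $B$ by $B+\mu\Id_m$ multiplies the left side of \eqref{eq:0F0} by $e^{\mu\tr A}=\sum_j\mu^j(\tr A)^j/j!$.
By (Z4), each $(\tr A)^jC_\nu(A)$ is a nonnegative combination of the $C_\kappa(A)$ with $|\kappa|=|\nu|+j$.
Comparing the coefficients of $C_\kappa(A)$ gives the claim.
\end{proof}

For a symmetric $(m+1)\times(m+1)$ matrix $W$ and $v\in\BS^m$, let $W_v:=V^TWV$, where the columns of $V$ are an orthonormal basis of $v^\perp$.
The eigenvalues of $W_v$ do not depend on the choice of $V$.
For $W=R^TR$ and $v=v(b)$, they are the conditioning statistics $\lambda_1(b),\ldots,\lambda_m(b)$ of \citet{londschien2025}, with $\Sigma$ in place of its estimate.

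\begin{lemma}\label{lem:key}
Let $W$ be positive semidefinite, with a simple smallest eigenvalue and corresponding unit eigenvector $u$.
Suppose that $L(v)=\sum_\kappa c_\kappa C_\kappa(W_v)$ is integrable on $\BS^m$, with $c_\kappa>0$ for all $\kappa$.
Let $h\geq0$ be bounded and nondecreasing on $[0,1]$.
Then, for all $a\in\BS^m$,
$$
\int h(|a^Tv|)\,L(v)\,\mathrm{d}v\ \leq\ \int h(|u^Tv|)\,L(v)\,\mathrm{d}v.
$$
The inequality is strict if $a\neq\pm u$ and $h$ is not constant on $(0,1)$.
\end{lemma}
\begin{proof}
Outside a countable set, $h$ equals a constant plus a positive mixture of the indicators $1_{[t,1]}$ with $t\in(0,1)$.
The mixture is nonzero if $h$ is not constant on $(0,1)$.
So it suffices to treat $h=1_{[t,1]}$.

Let $\mu_0\geq0$ be the smallest eigenvalue of $W$, and let $\tilde W:=W-\mu_0\Id_{m+1}$.
Then $W_v=\tilde W_v+\mu_0\Id_m$.
By lemma~\ref{lem:shift},
\begin{equation}\label{eq:shifted}
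L(v)=\sum_\nu\tilde c_\nu\,C_\nu(\tilde W_v)\qquad\text{with }\tilde c_\nu\geq c_\nu>0.
\end{equation}
All terms here and below are nonnegative, so sums and integrals may be interchanged.

Choose coordinates in which $u=(1,0,\ldots,0)^T$.
Then $\tilde W=\diag(0,A)$ with $A$ positive definite of size $m$.
Write $v=(v_0,z)$ with $z\in\BR^m$.
As $VV^T=\Id_{m+1}-vv^T$, the matrix $\tilde W_v$ has the same nonzero eigenvalues as
$$
\tilde W^{1/2}(\Id_{m+1}-vv^T)\tilde W^{1/2}=\diag\big(0,\ A^{1/2}(\Id_m-zz^T)A^{1/2}\big).
$$
Hence $C_\nu(\tilde W_v)=C_\nu\big(A^{1/2}(\Id_m-zz^T)A^{1/2}\big)$, and we apply (Z1) to this matrix.

Fix $O\in O(m)$.
Let $G_j$ consist of the first $j$ columns of $A^{1/2}O$, and let $P_j$ be the projection onto their span.
By the matrix determinant lemma,
$$
\Delta_j\big(O^TA^{1/2}(\Id_m-zz^T)A^{1/2}O\big)=\det\big(G_j^TG_j-G_j^Tzz^TG_j\big)=\det(G_j^TG_j)\,\big(1-\|P_jz\|^2\big).
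$$
The ranges of $P_1,\ldots,P_m$ are nested subspaces of $u^\perp$.
So there is an orthonormal basis $e_0^O,\ldots,e_m^O$ of $\BR^{m+1}$, with $e_0^O=u$, whose last $j$ vectors span the range of $P_j$ for every $j$.
As $\|v\|=1$,
$$
1-\|P_jz\|^2=\sum_{i=0}^{m-j}(v^Te_i^O)^2.
$$
Together with \eqref{eq:shifted} and (Z1), this gives
\begin{equation}\label{eq:mixture}
L(v)=\sum_\nu\int_{O(m)}\xi_\nu(O)\,\prod_{j=1}^m\Big(\sum_{i=0}^{m-j}(v^Te_i^O)^2\Big)^{\nu_j-\nu_{j+1}}\,\mathrm{d}O,
\end{equation}
where $\xi_\nu(O):=\tilde c_\nu C_\nu(\Id_m)\prod_j\det(G_j^TG_j)^{\nu_j-\nu_{j+1}}>0$ does not depend on $v$.

For each $\nu$ and $O$, the product in \eqref{eq:mixture} is of the form \eqref{eq:nested} in the basis $e_0^O,\ldots,e_m^O$.
The basis varies with $O$, but its first vector is always $u$.
By lemma~\ref{lem:sphere}, each product has at least as much mass on $\{|u^Tv|\geq t\}$ as on $\{|a^Tv|\geq t\}$.
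Summing over $\nu$ and integrating over $O$ proves the inequality.

For strictness, consider $\nu=(1,\ldots,1)$, for which the product equals $(u^Tv)^2$.
The sets $\{|u^Tv|\geq t\}$ and $\{|a^Tv|\geq t\}$ have equal measure.
If $a\neq\pm u$ and $t\in(0,1)$, they differ by a set of positive measure.
The function $(u^Tv)^2$ is at least $t^2$ on the first set and less than $t^2$ outside it.
So its integral over the first set is strictly larger.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]\phantomsection\label{proof:main}
Let $W:=R^TR$, with $R$ as in \eqref{eq:canonical}.
As $k\geq m$, the discriminant of the characteristic polynomial of $W$ is a nonzero polynomial in $R$.
So the eigenvalues of $W$ are almost surely distinct.
Let $u$ be a unit eigenvector of the smallest one.
The criterion defining $\limlk$ equals $v(b)^TWv(b)$.
If $M=0$, the line spanned by $u$ is uniformly distributed, and so is almost surely spanned by some $v(b)$.
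The laws of $R$ for different $M$ are mutually absolutely continuous.
Thus $v(\limlk)=\pm u$ almost surely.

Replacing $(R,M)$ by $(URO,\,UMO)$, with $U\in O(k)$ and $O\in O(m+1)$, preserves the distribution of $R-M$.
It multiplies both $u$ and the kernel of $M$ by $O^T$.
Any two matrices $M$ with the same singular values are related in this way.
Hence the distribution of $d(\limlk)$ depends only on $k$ and $\theta$.

Under $\pi_\theta$, the vector $v:=\pm v(\beta_0)$, with a random sign, is uniform on $\BS^m$.
Given $v$, we can write $M=U\Theta^{1/2}OV^T$.
Here $\Theta:=\diag(\theta)$, the columns of $V$ are an orthonormal basis of $v^\perp$, $U$ is as in (Z3), and $O$ is uniform on $O(m)$ and independent of $U$.
The matrix $M_Z(y\ \ X)$ is independent of $R$, and its law depends only on $Z$ and $\Sigma$.
As $\tr(M^TM)=\sum_i\theta_i$ is constant, the likelihood is proportional to $e^{\tr(M^TR)}$.
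So the posterior density of $v$ given the data is proportional to
\begin{equation}\label{eq:posterior}
L(v):=\BE\big[e^{\tr(M^TR)}\,\big|\,v,R\big]
=\sum_\kappa\frac{C_\kappa(\Theta/4)}{(k/2)_\kappa\,|\kappa|!\,C_\kappa(\Id_m)}\,C_\kappa(W_v),
\end{equation}
where the expectation is over $U$ and $O$.
The second equality follows from (Z3) with $G=RVO^T\Theta^{1/2}$, and then (Z2).
All coefficients in \eqref{eq:posterior} are positive, and $L$ is bounded.

Given the data and any randomisation, $a:=v(\hat\beta)$ is fixed, and $d(\hat\beta)\leq r$ if and only if $|a^Tv|\geq\cos r$.
By lemma~\ref{lem:key}, the posterior probability of this event is at most that of $|u^Tv|\geq\cos r$.
It is strictly smaller unless $a=\pm u$, that is, unless $\hat\beta=\limlk$.
Taking expectations proves the second inequality of the theorem and the claim about strictness.
The first inequality holds because $\pi_\theta$ is a probability distribution on $\CP(\theta)$.
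\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:loss}]\phantomsection\label{proof:loss}
For bounded $\ell$, apply lemma~\ref{lem:key} to \eqref{eq:posterior} with $h(t)=\ell(\pi/2)-\ell(\arccos t)$.
This shows that $\limlk$ minimises the $\pi_\theta$-average risk.
For unbounded $\ell$, the same follows by truncation and monotone convergence.
As the risk of $\limlk$ is constant on $\CP(\theta)$, it is minimax there.
Taking suprema over $\theta$ gives minimaxity on unions.

If $\ell$ is bounded and not constant on $(0,\pi/2)$, lemma~\ref{lem:key} shows that the minimiser of the average risk is almost surely unique.
An estimator whose risk on some $\CP(\theta)$ is nowhere larger than that of $\limlk$ thus equals $\limlk$ almost surely.
All laws in the model are mutually absolutely continuous, so this holds at every parameter value.
This proves uniqueness and admissibility.
\end{proof}

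\begin{proof}[Proof of corollary~\ref{cor:asymptotic}]\phantomsection\label{proof:asymptotic}
By assumption~\ref{ass} (b, c), $R$ converges in distribution to $M+E$.
Here $M=Q^{1/2}\Pi_0(\beta_0\ \ \Id_m)\Sigma^{-1/2}$, and $E$ has independent standard Gaussian entries.
By (a, b), the matrix $\hat\Sigma:=(y\ \ X)^TM_Z(y\ \ X)/(n-k)$ converges to $\Sigma$ in probability.
The vector $v(\liml)$ is the generalised eigenvector of the pair $(R^TR,\ \Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})$ with the smallest eigenvalue.
The line it spans is a continuous function of the pair wherever this eigenvalue is simple, which holds almost surely in the limit.
The function $F_{k,\theta}$ is continuous, as the posterior \eqref{eq:posterior} has a density.
The claim follows from the continuous mapping theorem.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:unknown}]\phantomsection\label{proof:unknown}
Define
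$$
D:=\Big(\varepsilon/\sigma_\varepsilon\ \ \ \big(X-\varepsilon\,\Omega_{\varepsilon,V}/\sigma_\varepsilon^2\big)\OVe^{-1/2}\Big)\in\BR^{n\times(m+1)}.
$$
This has the same column space as $(y\ \ X)$.
Let $\bar Z:=Z(Z^TZ)^{-1/2}$ and $N:=(Z^TZ)^{1/2}\Pi\,\OVe^{-1/2}$.
Under $\BP_U$, the entries of $D$ are independent Gaussians with unit variance, and $\BE D=(0\ \ \bar ZUN)$.
The eigenvalues of $N^TN$ are $\theta$.
The LIML residual minimises $\|P_Zx\|^2/\|x\|^2$ over the column space of $D$.
Its angle with the first column of $D$ is unchanged by rotations of $\BR^n$ that preserve the column space of $Z$, and by rotations of the last $m$ columns of $D$.
This proves the first claim.

Let the columns of $H\in\BR^{n\times(m+1)}$ be a uniformly random orthonormal basis of the column space of $D$.
Let $\Gamma:=H^TD=(\gamma\ \ \Gamma_1)$, where $\gamma\in\BR^{m+1}$ is the first column.
Then $D=H\Gamma$.
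For a normalisation invariant estimator, $y-X\hat\beta$ is proportional to $Ha$, where $a\in\BS^m$ is a function of $H$ and any independent randomisation.
As $\varepsilon$ is proportional to $H\gamma$, we have
$$
\cos d_n(\hat\beta)=|a^T\gamma|/\|\gamma\|.
$$
Let $\tilde R:=\bar Z^TH$.
For LIML, $a$ is the eigenvector $u$ of $\tilde R^T\tilde R=H^TP_ZH$ with the smallest eigenvalue.
This eigenvalue is almost surely simple, as $k\geq m$ and $n-k\geq m+1$.

Let $\BP_0$ be the distribution under which $D$ is standard Gaussian and $U$ is independent and uniform on $O(k)$.
By the polar decomposition of $D$, the matrices $H$ and $\Gamma$ are independent under $\BP_0$.
The law of $\Gamma$ is invariant under left rotations, and $\Gamma^T\Gamma$ is Wishart with $n$ degrees of freedom.
So $\Gamma$ has density proportional to $|\det\Gamma|^{n-m-1}e^{-\tr(\Gamma^T\Gamma)/2}$.
Let $w$ be a unit vector orthogonal to the columns of $\Gamma_1$.
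As $|\det\Gamma|=|w^T\gamma|\det(\Gamma_1^T\Gamma_1)^{1/2}$, the conditional density of $\gamma/\|\gamma\|$ given $\Gamma_1$ is proportional to $x\mapsto|w^Tx|^{n-m-1}$ on $\BS^m$.
Therefore,
$$
\BP_0\big[d_n(\hat\beta)\leq r\,\big|\,H,a,U,\Gamma_1\big]
=\frac{\int 1\{|a^Tx|\geq\cos r\}\,|w^Tx|^{n-m-1}\,\mathrm{d}x}{\int|w^Tx|^{n-m-1}\,\mathrm{d}x}
=:h(|a^Tw|).
$$
The function $h$ is nondecreasing.
To see this, condition on the component of $x$ orthogonal to a plane containing $a$ and $w$, and apply lemma~\ref{lem:circle}.
It is also continuous.
Finally, $h(1)>h(0)$, because $n-m-1\geq1$ and $\{|w^Tx|\geq\cos r\}$ is a superlevel set of the density.
So $h$ is not constant on $(0,1)$.

Given $U$, the likelihood ratio of $\BP_U$ with respect to $\BP_0$ is
$$
\exp\Big(\tr(N^TU^T\bar Z^TH\Gamma_1)-\tfrac12\textstyle\sum_i\theta_i\Big)
=\exp\Big(\tr(\tilde M^T\tilde R)-\tfrac12\textstyle\sum_i\theta_i\Big),
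\qquad\tilde M:=UN\Gamma_1^T.
$$
This does not involve $\gamma$.
Hence
$$
\int\BP_U[d_n(\hat\beta)\leq r]\,\mathrm{d}U
=e^{-\sum_i\theta_i/2}\ \BE_0\Big[e^{\tr(\tilde M^T\tilde R)}\,h(|a^Tw|)\Big].
$$
Under $\BP_0$, the matrix $\tilde M\in\BR^{k\times(m+1)}$ is independent of $(H,a)$, has rank $m$, and has kernel spanned by $w$.
Its law is invariant under left and right rotations.
Given its squared singular values $\tilde\theta$, it is thus distributed as $M$ is under $\pi_{\tilde\theta}$.
Conditionally on $H$, $a$, and $\tilde\theta$, the expectation above equals $\int h(|a^Tw|)L(w)\,\mathrm{d}w$, where $L$ is given by \eqref{eq:posterior} with $\tilde\theta$ and $\tilde R$ in place of $\theta$ and $R$.
By lemma~\ref{lem:key}, this is maximised exactly at $a=\pm u$.
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:pca}]\phantomsection\label{proof:pca}
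Let the dimension be $m+1$, and let $\sigma$ be the largest eigenvalue of $\Lambda$.
The matrix $K:=(\Lambda^{-1}-\sigma^{-1}\Id_{m+1})/2$ is positive semidefinite, has a fixed spectrum, and has kernel spanned by $v$.
Let $G:=\sum_ix_ix_i^T$ and $W:=\tr(G)\,\Id_{m+1}-G$, which is positive semidefinite.
Up to factors that do not depend on $\Lambda$, the likelihood equals $e^{\tr(KW)}$.
Give the eigenvectors of $\Lambda$ the uniform prior.
By \eqref{eq:0F0}, the posterior density of $v$ is proportional to $\sum_\kappa c_\kappa C_\kappa(W_v)$ with all $c_\kappa>0$.
The eigenvector of $W$ with the smallest eigenvalue is the leading eigenvector of $G$, whose eigenvalue is almost surely simple.
By lemma~\ref{lem:key}, it maximises the prior average of $\BP[|\hat v^Tv|\geq t]$.
By equivariance, its own success probability does not depend on $\Lambda$, so it also maximises the infimum.
\end{proof}

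\begin{proof}[Proof of proposition~\ref{prop:formula}]\phantomsection\label{proof:formula}
By invariance, we may assume that $v(\beta_0)=(1,0,\ldots,0)^T$ and $R=(S\ \ T)$, with $S\sim\CN(0,\Id_k)$ independent of $T$.
Let $s_i$ be the inner product of $S$ with the $i$-th left singular vector of $T$.
Set $q_i:=s_i^2$ and $q_0:=\|S\|^2-\sum_{i\geq1}q_i$.
These have the stated distributions, conditionally on $T$.
In the basis of right singular vectors of $T$, the matrix $R^TR$ has first row $(\|S\|^2,\sqrt{\lambda_1}s_1,\ldots,\sqrt{\lambda_m}s_m)$ and lower block $\diag(\lambda_1,\ldots,\lambda_m)$.
A direct calculation shows that, for $\mu<\lambda_1$, the vector
$$
\Big(1,\ -\frac{\sqrt{\lambda_1}\,s_1}{\lambda_1-\mu},\ \ldots,\ -\frac{\sqrt{\lambda_m}\,s_m}{\lambda_m-\mu}\Big)^T
$$
is an eigenvector with eigenvalue $\mu$ if and only if $g(\mu)=0$.
By interlacing, $R^TR$ has at most one eigenvalue below $\lambda_1$, so $\mumin$ is the smallest.
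The squared tangent of the angle between this eigenvector and $v(\beta_0)$ is $\sum_i\lambda_iq_i/(\lambda_i-\mumin)^2$.
Differentiating \eqref{eq:secular} shows that this equals $g'(\mumin)-1$.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:monotone}]\phantomsection\label{proof:monotone}
Given $R$ from a model with $k$ instruments and eigenvalues $\theta$, append a row of independent standard Gaussians and compute LIML from the result.
This randomised estimator has angular error at most $r$ with probability $F_{k+1,\theta}(r)$ at every point of $\CP(\theta)$.
By theorem~\ref{thm:main}, this is at most $F_{k,\theta}(r)$.

Given $R$ from a model with eigenvalues $c\theta$, compute LIML from $c^{-1/2}R+(1-1/c)^{1/2}E$, where $E$ is an independent standard Gaussian matrix.
The corresponding probability is $F_{k,\theta}(r)$ at every point of $\CP(c\theta)$, and so is at most $F_{k,c\theta}(r)$.
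\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:many}]\phantomsection\label{proof:many}
We use the representation of proposition~\ref{prop:formula}.
Write $T=N+E$, with $N^TN=\Theta:=\diag(\theta)$ and $E$ standard Gaussian.
The entries of $\Theta^{-1/2}N^TE$ are standard Gaussian, and $E^TE-k\Id_m=O_\BP(\sqrt k)$.
Thus
$$
\Theta^{-1/2}(T^TT-k\Id_m)\Theta^{-1/2}=\Id_m+O_\BP\big(\theta_1^{-1/2}+\sqrt k/\theta_1\big)=\Id_m+o_\BP(1).
$$
By the Courant--Fischer theorem, $\lambda_i-k=\theta_i(1+o_\BP(1))$ for each $i$.
Also, $q_0=k+O_\BP(\sqrt k)=k+o_\BP(\theta_1)$.
On the event $q_0<\lambda_1$, whose probability tends to one, $g(\mumin)=0$ gives
$$
0\leq q_0-\mumin\leq q_0\sum_{i=1}^m\frac{q_i}{\lambda_i-q_0}=O_\BP(k/\theta_1)=o_\BP(\theta_1).
$$
Hence $\lambda_i-\mumin=\theta_i(1+o_\BP(1))$ and $\lambda_i=(\theta_i+k)(1+o_\BP(1))$.
Inserting these into proposition~\ref{prop:formula} gives the claim.
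\end{proof}

\end{document}
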